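# When Is the Minimax Affine Estimator of a Linear Functional Exactly Minimax?

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax affine risk for a linear functional over a convex set depends on the noise only through its covariance, whereas the minimax risk depends on the whole noise distribution. We ask whether, for a given covariance, some known noise distribution makes the two risks equal. The answer is governed by the ratio $N$ of maximal squared bias to variance of the minimax affine estimator. For segments, ellipsoids and $L_p$ balls with $1<p<\infty$, such a distribution exists if and only if $N$ is an integer, and we find all of these distributions. We then consider the estimation of $f^{(k)}(t_0)$ over a Sobolev class, under noise with the covariance of fractional Brownian motion and in regression with long-memory errors. Here the affine risk is of order $\sigma^{2/\gamma}$ at noise level $\sigma$. We show that affine estimators are asymptotically minimax under the least favourable noise if and only if $\gamma$ is an integer. If the noise is strictly stationary, they lose a constant factor for every $\gamma$, uniformly over all distributions.

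## 1 Introduction

Consider the model
$$\mathbf y=\mathbf K\mathbf x+\mathbf Z. \tag{1}$$
The unknown $\mathbf x$ lies in a convex set $\mathcal F$, and $\mathbf K$ is a linear map into a separable real Hilbert space $\mathbf U$. The noise $\mathbf Z$ is a bounded injective linear map from $\mathbf U$ into the square integrable random variables with mean zero. The data are the variables $\mathbf y(u)=\langle u,\mathbf K\mathbf x\rangle+\mathbf Zu$, $u\in\mathbf U$. The distribution of $\mathbf Z$ is known and does not depend on $\mathbf x$. For an affine functional $L$, put
$$R_A=\inf_{u\in\mathbf U,\,d\in\mathbb R}\ \sup_{\mathbf x\in\mathcal F}E\big(\mathbf y(u)+d-L(\mathbf x)\big)^2,\qquad
R(\mathbf Z)=\inf_{\hat T\text{ measurable}}\ \sup_{\mathbf x\in\mathcal F}E\big(\hat T-L(\mathbf x)\big)^2 .$$
We fix the covariance, and hence $R_A$. By *a noise* we mean any $\mathbf Z$ with this covariance. The risk under the least favourable noise is
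$$R^*=\sup_{\mathbf Z}R(\mathbf Z)\le R_A .$$
Our question is when equality holds.

For Gaussian noise, the work of Ibragimov and Khasminskii (1984), Donoho and Liu (1991) and Donoho (1994) identifies $R_A$ with the affine risk of a hardest one-dimensional subproblem. It follows that $R_A\le1.25\,R(\mathbf Z)$; see Donoho, Liu and MacGibbon (1990) for the constant. Sacks and Strawderman (1982) showed, in particular regression problems, that linear minimax estimators can be strictly improved. Montiel Olea and Zubova (2026) give recent numerical bounds on the improvement for a bounded normal mean.

Zhao and Kulasekera (2005) developed the affine theory for model (1), which prescribes no distribution, and applied it to fractional Brownian motion and to long-memory regression. Their comparison with the minimax risk still uses a Gaussian sufficiency argument. For other distributions, comparisons up to constant factors were obtained under various risk criteria by Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019), and Foucart and Paouris (2023). The last paper also shows that two-valued noise can make $R(\mathbf Z)$ much smaller than $R_A$. None of these results decides whether $R_A$ is ever attained.

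The closest work that we know concerns Bayes estimation with a fixed prior. Akyol, Viswanatha and Rose (2012) proved that the posterior mean of a scalar signal is linear exactly when the characteristic functions of signal and noise are suitable powers of one another. Akyol, Rose and Başar (2015) used this matching condition to find worst-case jamming noise. Lattice distributions already occur as worst-case noise for binary signals in Shamai and Verdú (1992). The integer case of our Lemma 2 and the differential equation behind our Lemma 4 are instances of the matching condition. In a minimax problem no prior is given, and an improvement must hold over the whole parameter set.

In this article we show that the answer depends on
$$N=\frac{\text{maximal squared bias}}{\text{variance}}$$
for the minimax affine estimator. For bounded closed convex problems, $R^*=R_A$ whenever $N$ is an integer, and $R^*<R_A$ whenever $N<1$. Under a strict convexity condition, $R^*=R_A$ only if $N$ is an integer, and we determine every noise that attains $R_A$. For the two models of Zhao and Kulasekera (2005), the corresponding asymptotic condition is that their rate exponent $\gamma$ be an integer. We also obtain a conclusion of Sacks–Strawderman type that holds uniformly over all stationary noise distributions.

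The converse statements are proved in three steps. First we add a small nonlinear term to the affine estimator, in the spirit of Sacks and Strawderman (1982). If no such term lowers the maximal risk, a separation argument gives a prior concentrated on the points of extreme bias. The resulting Bayes equation says that $\cos^N t$ agrees near zero with an entire characteristic function, and this forces $N$ to be an integer.

Section 2 contains the results for model (1), Section 3 the applications, and Section 4 the proofs.

## 2 Least Favourable Noise for the Hardest One-Dimensional Subproblem and the Full Problem

Let $\mathcal H$ be the completion of $\mathbf U$ under the inner product $(u,v)=E(\mathbf Zu\,\mathbf Zv)$, and write $|u|$ for its norm.

**Assumption 1.** For each $\mathbf x\in\mathcal F$ there is $\theta(\mathbf x)\in\mathcal H$ with $\langle u,\mathbf K\mathbf x\rangle=(u,\theta(\mathbf x))$ for all $u$. The convex set $\mathcal C=\{(\theta(\mathbf x),L(\mathbf x)):\mathbf x\in\mathcal F\}$ is closed and bounded in $\mathcal H\times\mathbb R$, and $L$ is not constant on $\mathcal F$.

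For each $u\in\mathcal H$, the variable $\mathbf y(u)=(u,\theta)+\mathbf Zu$ is then an almost sure limit of observed variables. We allow it as a linear statistic, which does not change $R_A$.

### 2.1 The hardest one-dimensional subproblem

The first lemma is the known affine theory (Donoho, 1994), in the form that we need.

**Lemma 1.** *Under Assumption 1, $\ell^2/(1+|\theta|^2)$ attains its maximum over $(\mathcal C-\mathcal C)/2$ at a point $(\theta_*,\ell_*)$ with $\ell_*>0$. Translate $\mathcal C$ so that it contains $\pm(\theta_*,\ell_*)$, and put*
$$B=\frac{\ell_*}{1+|\theta_*|^2},\qquad w=B\theta_*,\qquad \beta(\theta,\ell)=\ell-(w,\theta).$$
*Then $|\beta|\le B$ on $\mathcal C$, and $\beta=\pm B$ at $\pm(\theta_*,\ell_*)$. The unique minimax affine estimator is $\mathbf y(w)$, and $R_A=B^2+|w|^2=\ell_*^2/(1+|\theta_*|^2)$.*

If $\theta_*=0$, the two endpoints cannot be distinguished, and a constant is minimax under every noise. We exclude this case and define
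$$N=\frac{B^2}{|w|^2}=\frac1{|\theta_*|^2},\qquad e=\frac{w}{|w|}.$$

A *fair sign* is a random variable uniform on $\{-1,1\}$. For $N>0$, let
$$r(N)=\begin{cases}1,&N=1,2,\dots,\\[2pt] \dfrac{1+N}{1+\sqrt N},&0<N<1,\\[8pt] 1-\dfrac{8}{27\cdot2^j\,j(j+1)},&j<N<j+1,\quad j=1,2,\dots\end{cases}$$
The next three lemmas hold for any $N>0$ and do not use Assumption 1.

**Lemma 2.** *There are independent random variables $\varepsilon\in\{-1,1\}$ and $S$ with $ES=0$, $ES^2=N$ and*
$$E\operatorname{Var}(\varepsilon\mid\varepsilon+S)\ge r(N)\frac N{N+1}.$$
*For integer $N$ one may take $\varepsilon$ to be a fair sign and $S$ a sum of $N$ independent fair signs.*

**Lemma 3.** *Suppose that $\mathbf x_\pm\in\mathcal F$ satisfy $\mathbf K\mathbf x_\pm=\pm\mu$ and $L(\mathbf x_\pm)=\pm\ell$, and that $N\langle u,\mu\rangle^2\le E(\mathbf Zu)^2$ for all $u$. Then $R_A\ge\ell^2N/(N+1)$. Moreover, there is a noise of the form*
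$$\mathbf Zu=S\langle u,\mu\rangle+\mathbf Z'u, \tag{2}$$
*with $S$ as in Lemma 2 and $\mathbf Z'$ independent of $S$. Every such noise satisfies $R(\mathbf Z)\ge r(N)\,\ell^2N/(N+1)$.*

**Lemma 4.** *Let $(S,V)$ be a random vector with $E|S|<\infty$, and let $\varepsilon$ be a fair sign independent of it. Suppose that*
$$E\big[(S-N\varepsilon)\exp\{it(\varepsilon+S)+ivV\}\big]=0\qquad\text{for all }t,v\in\mathbb R .$$
*Then $N$ is an integer, $S$ is distributed as a sum of $N$ independent fair signs, and $S$ is independent of $V$.*

### 2.2 The full problem

Let $\zeta$ be a linear map from $\mathcal H$ into random variables, $e$ a unit vector, and $N$ a positive integer. We call $\zeta$ *$N$-binomial along $e$* if $\sqrt N\,\zeta e$ is distributed as a sum of $N$ independent fair signs and is independent of $\{\zeta u:u\perp e\}$.

**Assumption 2.** The function $\beta$ takes each of the values $B$ and $-B$ at only one point of $\mathcal C$.

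This holds whenever $\mathcal C$ is a continuous affine image of the unit ball of a strictly convex reflexive Banach space. It therefore covers segments, ellipsoids and $L_p$ balls with $1<p<\infty$.

**Theorem 1.** *Let Assumption 1 hold, with $\theta_*\ne0$.*

*(a) $R^*\ge r(N)R_A$. If $N$ is an integer, there are noises that are $N$-binomial along $e$, and each of them has $R(\mathbf Z)=R_A$.*

*(b) If $N<1$, then $R^*<R_A$.*

*(c) Let Assumption 2 hold as well. Then $R^*=R_A$ if and only if $N$ is an integer. In that case, $R(\mathbf Z)=R_A$ if and only if $\mathbf Z$ is $N$-binomial along $e$.*

For example, let $y=\theta+z$ with $|\theta|\le\tau$ and $\operatorname{Var}z=1$. Some distribution of $z$ makes an affine estimator minimax exactly when $\tau\in\{1,1/\sqrt2,1/\sqrt3,\dots\}$.

Minimizing $r$ gives the universal bound
$$R_A\le\frac{1+\sqrt2}{2}\,R^*<1.208\,R^* .$$
The relative gap also decreases at least exponentially in $N$. We do not claim that $r(N)$ is sharp between the integers.

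Assumption 2 cannot be dropped from (c) for any $N>1$. Take $\mathcal H=\mathbb R$, $B=\sqrt N$ and $\mathcal C=\{(\theta,\ell):|\theta|\le1,\ |\ell-\theta|\le B\}$, and let $z$ be a fair sign. Consider the prior under which $\theta$ is a fair sign and $\ell-\theta\in\{-B,B\}$ has conditional mean $\theta$. Then $E(\ell\mid y)=2E(\theta\mid y)=y$. The estimator $y$ has its maximal risk $B^2+1$ on the support of this prior, so it is minimax. Its ratio of squared bias to variance is $N$.

Part (c) also shows that equality nearly always requires dependent errors.

**Corollary 2.** *Let $\mathbf U=\mathbb R^n$ and $\mathbf Zu=\sum u_iz_i$ with independent $z_i$. If Assumptions 1 and 2 hold and $w$ has at least two nonzero coordinates, then $R(\mathbf Z)<R_A$.*

The last lemma of this section limits the number of problems for which one noise can attain $R_A$.

**Lemma 5.** *If $\zeta$ is $N$-binomial along both $e$ and $e'$, then $(e,e')\in\{-1,0,1\}$.*

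## 3 Applications

Let $\mathbf W(m,p,C)$ be the class of functions on $[0,T]$ with $f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le C$. We estimate $f^{(k)}(t_0)$, where $0\le k<m$ and $0<t_0<T$. Throughout, $1<p<\infty$, $1/2\le H<1$, and
$$\gamma=\frac{m-p^{-1}+1-H}{m-k-p^{-1}} .$$
This class is invariant under adding polynomials of degree less than $m$, so Theorem 1 does not apply directly. The integer condition reappears in the limit.

### 3.1 Noise with the covariance of fractional Brownian motion

We observe
$$y(t)=\int_0^tf(u)\,du+\sigma Z_t,\qquad 0\le t\le T, \tag{3}$$
with $f\in\mathbf W(m,p,C)$. A noise is now any mean zero process with $EZ_sZ_t=(s^{2H}+t^{2H}-|s-t|^{2H})/2$. The rate $R_A\asymp\sigma^{2/\gamma}$ is due to Donoho and Liu (1991) for $H=1/2$ and to Zhao and Kulasekera (2005) for $H>1/2$. Let $R^*_{\rm st}$ be the supremum of $R(Z)$ over noises with strictly stationary increments.

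**Theorem 3.** *In model (3), as $\sigma\to0$:*

*(a) $\liminf R^*/R_A\ge r(\gamma-1)$. In particular, $R^*/R_A\to1$ if $\gamma$ is an integer.*

*(b) If $\gamma$ is not an integer, then $\limsup R^*/R_A<1$.*

*(c) For every $\gamma$, $\limsup R^*_{\rm st}/R_A<1$.*

For $H=1/2$ and $p=2$, $\gamma$ is an integer exactly when $2(m-k)-1$ divides $m$. Thus the condition always holds for $k=m-1$, and it holds for $k=m-2$ exactly when $3$ divides $m$. For $H>1/2$ it never holds when $p=2$, but it does hold when $p=1/H$ and $m=2k+1$.

The least favourable noise in (a) may vary with $\sigma$. For a single process we have the following result.

**Theorem 4.** *There is a fixed noise $Z$ with $\limsup_{\sigma\to0}R(Z)/R_A=1$ if and only if $\gamma$ is an integer. For every $\gamma$, there is $\eta>0$ such that $\liminf_{\sigma\to0}R(Z)/R_A\le1-\eta$ for all fixed noises $Z$.*

### 3.2 Regression with correlated errors

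We observe
$$y_i=f(iT/n)+z_i,\qquad i=1,\dots,n, \tag{4}$$
with $f\in\mathbf W(m,p,C)$. The errors have mean zero and
$$Ez_iz_j=\int_{-\pi}^{\pi}\cos\big((i-j)\lambda\big)\,\varphi(\lambda)\,d\lambda .$$
Here $\varphi$ is a fixed even spectral density with $\varphi(\lambda)\sim c|\lambda|^{1-2H}$ as $\lambda\to0$, for some $c>0$. This includes uncorrelated errors and the usual long-memory covariances. Let $R^*_{\rm st}$ be the supremum of the minimax risk over strictly stationary sequences with this spectral density.

**Theorem 5.** *In model (4), statements (a), (b) and (c) of Theorem 3 hold as $n\to\infty$.*

Part (c) needs no density, mixing condition or moment beyond the second. The gaps in (b) and (c) come from compactness arguments and are not explicit. The endpoints $p=1$ and $p=\infty$ are not treated, because the proofs use strict convexity of $L_p$.

## 4 Proofs

### 4.1 Proofs for results in Section 2.1

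**Proof of Lemma 1.** The set $\mathcal C_0=(\mathcal C-\mathcal C)/2$ is symmetric, convex and weakly compact. The function $\ell^2/(1+|\theta|^2)$ is weakly upper semicontinuous. Hence its maximum $\rho>0$ is attained, at a point with $\ell_*>0$.

The function $\ell-\sqrt{\rho(1+|\theta|^2)}$ is nonpositive on $\mathcal C_0$ and vanishes at $(\theta_*,\ell_*)$. Differentiating along segments from that point gives $\ell-\ell_*\le(w,\theta-\theta_*)$. That is, $\beta\le B$ on $\mathcal C_0$. If $\mathbf c\in\mathcal C$, both points $((\theta_*,\ell_*)\pm\mathbf c)/2$ lie in $\mathcal C_0$, so $|\beta(\mathbf c)|\le B$. Thus $\mathbf y(w)$ has maximal risk $B^2+|w|^2=\rho$.

The average risk of $\mathbf y(u)+d$ at $\pm(\theta_*,\ell_*)$ is at least $(\ell_*-(u,\theta_*))^2+|u|^2$. By the Cauchy–Schwarz inequality this is at least $\rho$. Finally, the maximal risk is $|u|^2$ plus a convex function of $(u,d)$, so the optimal $u$ is unique. Since $\beta$ takes both values $\pm B$, the optimal $d$ is $0$. ∎

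**Proof of Lemma 2.** For integer $N$, exchangeability of the $N+1$ signs gives $E(\varepsilon\mid\varepsilon+S)=(\varepsilon+S)/(N+1)$. Its mean squared error is $N/(N+1)$.

For $N<1$, choose $\alpha$ with $4\alpha(1-\alpha)=N$, and let $S=2(I-\alpha)$ with $I$ Bernoulli$(\alpha)$. Let $P(\varepsilon=1)=\sqrt\alpha/(\sqrt\alpha+\sqrt{1-\alpha})$. The only outcomes that give the same sum are $(\varepsilon,I)=(1,0)$ and $(-1,1)$. If their probabilities are $P_1$ and $P_2$, then
$$E\operatorname{Var}(\varepsilon\mid\varepsilon+S)=\frac{4P_1P_2}{P_1+P_2}=\frac{4\alpha(1-\alpha)}{(\sqrt\alpha+\sqrt{1-\alpha})^2}=\frac N{1+\sqrt N}.$$

Now let $j<N<j+1$ with $j\ge1$. For $\nu\in[j,j+1]$, let $P(I=i)$ be proportional to $\binom\nu i$ for $0\le i\le j+1$. The variance of $2I$ is continuous in $\nu$ and equals $\nu$ at both endpoints. Choose $\nu=j+\delta$ so that it equals $N$. Let $S=2(I-EI)$, let $\varepsilon$ be a fair sign, and put $Y=\varepsilon+2I-\nu$. For $0\le i\le j+1$, with $\binom\nu{-1}=0$,
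$$E(\varepsilon\mid Y=2i-\nu-1)=\frac{\binom\nu{i-1}-\binom\nu i}{\binom\nu{i-1}+\binom\nu i}=\frac{2i-\nu-1}{\nu+1}.$$
Thus $E(\varepsilon\mid Y)=Y/(\nu+1)$ except at the largest value of $Y$, where the two differ by $2(1-\delta)/(\nu+1)$. That value has probability at most $\delta2^{-j-1}$, because $\binom\nu{j+1}\le\delta$ and $\sum_{i\le j}\binom\nu i\ge2^j$.

Every affine function of $Y$ has mean squared error at least $N/(N+1)$ for $\varepsilon$. Therefore
$$\frac N{N+1}-E\operatorname{Var}(\varepsilon\mid Y)\le\frac{2\delta(1-\delta)^2}{2^j(j+1)^2}\le\frac8{27\cdot2^j(j+1)^2}.$$
Since $N/(N+1)\ge j/(j+1)$, the result follows. ∎

**Proof of Lemma 3.** With $v=\langle u,\mu\rangle$, the average risk of $\mathbf y(u)+d$ at $\mathbf x_\pm$ is at least $(\ell-v)^2+Nv^2\ge\ell^2N/(N+1)$.

The quadratic form $E(\mathbf Zu)^2-N\langle u,\mu\rangle^2$ is nonnegative. Taking $\mathbf Z'$ Gaussian with this covariance gives a noise of the form (2).

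For any noise of that form, use the prior $\mathbf x=\mathbf x_\varepsilon$ with $\varepsilon$ from Lemma 2. The data are a function of $(\varepsilon+S,\mathbf Z')$, and $\mathbf Z'$ is independent of $(\varepsilon,S)$. So the Bayes risk is at least $\ell^2E\operatorname{Var}(\varepsilon\mid\varepsilon+S)$. ∎

**Proof of Lemma 4.** Let $Y=\varepsilon+S$. Taking $v=0$ and using the uniqueness of Fourier transforms gives $E(S-N\varepsilon\mid Y)=0$. Hence $Y=(N+1)E(\varepsilon\mid Y)$, and $S$ is bounded.

Thus $\Phi(t,v)=E\exp(itS+ivV)$ is entire in $t$. The hypothesis reads
$$\cos t\ \partial_t\Phi+N\sin t\ \Phi=0 ,$$
so $\Phi(t,v)=\Phi(0,v)\cos^Nt$ for $|t|<\pi/2$. In particular, the entire function $\Phi(\cdot,0)$ is asymptotic to $(\pi/2-t)^N$ as $t\uparrow\pi/2$. This forces $N$ to be an integer. The identity then extends to all $t$, which gives the other two assertions. ∎

### 4.2 Proofs for results in Section 2.2

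We first describe what happens when no nonlinear correction helps. Below, $G$ ranges over the bounded Lipschitz functions on $\mathbb R$.

**Lemma 6.** *Let $B>0$, let $Q\subset[-B,B]\times\mathbb R$ be compact, and let $Q_0=\{(\beta,\mu)\in Q:|\beta|=B\}$. Let $(\xi,V)$ be a random vector with $E\xi=0$, and put $\Lambda_G(\beta,\mu)=E[(\xi-\beta)G(\mu+V)]$. Suppose that*
$$\max_Q\{\beta^2+2\Lambda_G\}+\|G\|_\infty^2\ge B^2\qquad\text{for all }G. \tag{5}$$
*Then there is a random point $(\varepsilon B,M)$ of $Q_0$, independent of $(\xi,V)$, such that $\varepsilon$ is a fair sign and*
$$E[(\xi-\varepsilon B)G(M+V)]=0\qquad\text{for all }G. \tag{6}$$

**Proof.** Taking $G=0$ shows that $Q_0$ is nonempty. Each $\Lambda_G$ is continuous. Suppose that $\Lambda_G<0$ on $Q_0$. By compactness there is $\delta>0$ such that every point of $Q$ satisfies $\Lambda_G\le-\delta$ or $\beta^2\le B^2-\delta$. For $\eta G$ with $\eta>0$, the left side of (5) is then at most
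$$B^2+\max\{-2\eta\delta,\ -\delta+2\eta\max_Q|\Lambda_G|\}+\eta^2\|G\|_\infty^2 .$$
This is less than $B^2$ for small $\eta$, a contradiction.

So the linear subspace $\{\Lambda_G\}$ of $C(Q_0)$ misses the open convex cone of strictly negative functions. By the Hahn–Banach theorem, a nonzero positive functional annihilates this subspace. By the Riesz theorem, we may take it to be a probability measure on $Q_0$. This gives (6), and $G=1$ gives $E\varepsilon=0$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 3 applied to $\pm(\theta_*,\ell_*)$, since $R_A=\ell_*^2N/(N+1)$. For integer $N$ we have $\theta_*=e/\sqrt N$, and the noises of the form (2) are exactly those that are $N$-binomial along $e$.

Now suppose that $R(\mathbf Z_j)\to R_A$ for some sequence of noises. Along a subsequence, $\mathbf Z_jw$ converges in law to a variable $\xi$ with $E\xi=0$ and $E\xi^2\le|w|^2$. Let $Q$ be the compact set of pairs $(\beta(\theta,\ell),(w,\theta))$ with $(\theta,\ell)\in\mathcal C$. Let $\Pi$ be the projection onto the interval $L(\mathcal F)$, and consider the estimator
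$$\Pi\big(\mathbf y(w)+G(\mathbf y(w))\big).$$
Its loss is a bounded Lipschitz function of $(\mathbf Z_jw,\beta,\mu)\in\mathbb R\times Q$, so its risk converges uniformly on $Q$. Removing $\Pi$ in the limit can only increase the loss. Hence
$$B^2+|w|^2\le\max_QE\big(\xi-\beta+G(\mu+\xi)\big)^2 .$$
Taking $G=0$ gives $E\xi^2=|w|^2$. Expanding the square then gives (5), and hence (6), with $V=\xi$.

To prove (b), put $Y=M+\xi$. By (6), $E(\xi-\varepsilon B\mid Y)=0$, so $Y=E(M+\varepsilon B\mid Y)$. Therefore $Y$ and $\xi$ are bounded. We may thus use $G(y)=\exp(ty)$ in (6), and independence gives
$$\left|\frac{E[\xi\exp(t\xi)]}{E\exp(t\xi)}\right|=B\left|\frac{E[\varepsilon\exp(tM)]}{E\exp(tM)}\right|\le B .$$
Letting $t\to\pm\infty$ shows that $|\xi|\le B$ almost surely. Hence $|w|^2\le B^2$, that is, $N\ge1$.

Under Assumption 2, $Q_0=\{\pm(B,B/N)\}$, so $M=\varepsilon B/N$. With $S=N\xi/B$, we have
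$$\xi-\varepsilon B=\frac BN(S-N\varepsilon),\qquad M+\xi=\frac BN(\varepsilon+S).$$
By (6) and Lemma 4 with $V=0$, $N$ is an integer. Together with (a), this proves the first assertion of (c).

Finally, let $R(\mathbf Z)=R_A$ and fix $d\in\mathcal H$. Every estimator $\mathbf y(w)+G(\mathbf y(d))$ has maximal risk at least $R_A$. This gives (5) with $\xi=\mathbf Zw$, $V=\mathbf Zd$, and $Q$ the set of pairs $(\beta(\theta,\ell),(d,\theta))$. By Lemma 6 and Assumption 2,
$$E\Big[(\mathbf Zw-\varepsilon B)\,G\Big(\varepsilon\frac{(d,w)}B+\mathbf Zd\Big)\Big]=0\qquad\text{for all }d\in\mathcal H\text{ and all }G. \tag{7}$$
Take $d=tNw/B+vu$ with $u\perp w$, and take $G=\cos$ and $G=\sin$. Then (7) is the hypothesis of Lemma 4 for $S=N\mathbf Zw/B=\sqrt N\,\mathbf Ze$ and $V=\mathbf Zu$. So $S$ has the required law and is independent of each $\mathbf Zu$ with $u\perp e$. By linearity, the joint characteristic functions factor, and $S$ is independent of the whole family. ∎

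The deduction from (7) used only that $\mathbf Z$ is linear and $\mathbf Zw$ is integrable. We shall use it again in Lemma 9.

**Proof of Corollary 2.** Suppose that $w_1w_2\ne0$ and $R(\mathbf Z)=R_A$. The vector $u=(w_2Ez_2^2,\,-w_1Ez_1^2,\,0,\dots,0)$ satisfies $(u,w)=0$. By Theorem 1, $\mathbf Zu$ and $\mathbf Zw$ are independent.

The Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973) states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is normal. So $z_1$ is normal and $\mathbf Zw$ has a density. But by Theorem 1, $\mathbf Zw$ is discrete. ∎

**Proof of Lemma 5.** Put $S=\sqrt N\,\zeta e$ and $S'=\sqrt N\,\zeta e'$. Then $S'=(e,e')S+V$, where $V$ is independent of $S$ and takes finitely many values. Fix an atom of $V$, and let $S$ take two adjacent values. This gives two atoms of $S'$ that differ by $2(e,e')$. Hence $(e,e')$ is an integer. ∎

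### 4.3 Proofs for Section 3

Put $s=m-1/p$, $a=s-k$, $b=k+1-H$, $q=p/(p-1)$, and
$$N=b/a=\gamma-1 .$$
In this section $\mathcal F$ is the class of functions on $\mathbb R$ with $f^{(m-1)}$ locally absolutely continuous and $\|f^{(m)}\|_p\le1$. We write $Lf=f^{(k)}(0)$ and $\langle g,f\rangle=\int gf$. The space $\mathcal H$ is the completion of $\mathcal D=C_c^\infty(\mathbb R)$ under
$$|g|^2=\int|\hat g(\omega)|^2|\omega|^{1-2H}\,d\omega,\qquad \hat g(\omega)=\int g(t)\exp(-i\omega t)\,dt .$$
This norm is bounded by a multiple of $\|g\|_1+\|g\|_2$. The covariance in (3) has the standard spectral form $E(\int g\,dZ)^2=c_H|g|^2$, with a constant $c_H>0$.

The maps $\tau_tg=g(\cdot-t)$ and $D_\lambda g=\lambda^{-H}g(\cdot/\lambda)$ form strongly continuous unitary groups on $\mathcal H$. By the Riemann–Lebesgue lemma, $\tau_t\to0$ weakly as $t\to\infty$. Also $D_\lambda\to0$ weakly as $\lambda\to0$, because $(D_\lambda g_1,g_2)=O(\lambda^{1-H})$ for $g_1,g_2\in\mathcal D$.

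Let $\mathcal G$ be the set of $g\in\mathcal D$ with $\langle g,P\rangle=LP$ for all polynomials $P$ of degree less than $m$. By Taylor's formula, each $g\in\mathcal G$ has a bounded, compactly supported kernel $\kappa_g$ such that
$$Lf-\langle g,f\rangle=\int\kappa_gf^{(m)},\qquad f\in\mathcal F. \tag{8}$$

The next lemma solves the limiting affine problem. Its scaling argument is the renormalization of Donoho and Low (1992). For the relation between the rate and the bias–variance ratio, see also Cai and Low (2003).

**Lemma 7.** *There are nonzero $\kappa\in L_q$ and $w\in\mathcal H$, and a function $f_*\in\mathcal F$, with the following properties. Here $B=\|\kappa\|_q$ and $\rho=B^2+|w|^2$.*

*(i) The pair $(\kappa,w)$ is a norm limit of pairs $(\kappa_g,g)$ with $g\in\mathcal G$.*

*(ii) $B^2/|w|^2=N$.*

*(iii) $Lf_*=\rho/B$. Moreover, $\langle g,f_*\rangle=(g,w)/B$ for all Schwartz $g$ and all compactly supported $g\in L_2$.*

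*(iv) If $f\in\mathcal F$ and $\int\kappa f^{(m)}=\pm B$, then $f^{(m)}=\pm f_*^{(m)}$.*

**Proof.** The closure of $\{(\kappa_g,g):g\in\mathcal G\}$ is a closed affine subset of the reflexive space $L_q\times\mathcal H$. Let $(\kappa,w)$ minimize $\|\kappa\|_q^2+|w|^2$ on it. Fix $f\in\mathcal D\cap\mathcal F$ with $Lf\ne0$. By Plancherel's theorem, $|\langle g,f\rangle|$ is at most a constant times $|g|$. So (8) gives $\rho>0$.

The map $g\mapsto\lambda^{-k-1}g(\cdot/\lambda)$ preserves $\mathcal G$. It multiplies $\|\kappa_g\|_q$ by $\lambda^a$ and $|g|$ by $\lambda^{-b}$. Hence $\lambda^{2a}B^2+\lambda^{-2b}|w|^2$ is minimal at $\lambda=1$, and $aB^2=b|w|^2$. Both terms are therefore positive, and (ii) holds.

Let $F=B^{1-q}|\kappa|^{q-1}\operatorname{sgn}\kappa$, so that $\|F\|_p=1$ and $\int\kappa F=B$. For $\psi\in\mathcal D$ put $d=(-1)^m\psi^{(m)}$. Then $g+\eta d\in\mathcal G$ and $\kappa_{g+\eta d}=\kappa_g-\eta\psi$. Differentiating at the minimizer gives
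$$(d,w)=B\int F\psi .$$
Thus the distribution $g\mapsto(g,w)/B$ has $m$th derivative $F$, so it is a function $f_*\in\mathcal F$. This function has polynomial growth, and the identity in (iii) extends from $\mathcal D$ by density.

Passing to the limit in (8) gives $Lf_*=B+|w|^2/B=\rho/B$. Part (iv) is the equality case of Hölder's inequality. ∎

From now on $e=w/|w|$, with $w$ from Lemma 7. We rescale both models by writing the unknown function as
$$t\mapsto Ch^sf\big((t-t_0)/h\big),\qquad f\in\mathcal F .$$
The restrictions of these functions to $[0,T]$ form exactly $\mathbf W(m,p,C)$, and the target is $Ch^aLf$. We therefore estimate $Lf$, which divides all risks by $C^2h^{2a}$. The bandwidth $h$ is defined by
$$C^2h^{2(a+b)}=c_H\sigma^2\quad\text{in (3)},\qquad C^2h^{2(a+b)}=c\,(T/n)^{2-2H}\quad\text{in (4)}.$$

**Lemma 8.** *In either model, for each $g\in\mathcal D$ and all small $h$ there is a linear statistic $y_h(g)$, depending linearly on $g$, whose centred part we denote by $Z_hg$. As $h\to0$, the following hold.*

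*(i) $\sup_{f\in\mathcal F}|E_fy_h(g)-\langle g,f\rangle|\to0$ and $E(Z_hg)^2\to|g|^2$.*

*(ii) For each $\delta\in(0,1)$ there is $f\in\mathcal F$ with $Lf\ge(1-\delta)Lf_*$ such that, for small $h$, every linear statistic $X$ satisfies $N(E_fX)^2\le\operatorname{Var}X$.*

*(iii) For each $t$, $E\exp(iZ_h\tau_tg)-E\exp(iZ_hg)\to0$ uniformly over the noises in the definition of $R^*_{\rm st}$.*

**Proof.** In model (3), let $y_h(g)=(Ch^{s+1})^{-1}\int g((t-t_0)/h)\,dy(t)$ for $g\in L_2$ supported in the rescaled interval. These are all the linear statistics. They have mean $\langle g,f\rangle$ and variance $|g|^2$. Parts (i) and (iii) are immediate, and (ii) holds with $f=f_*$ by Lemma 7. We also note that $Z_{\lambda h}g=Z_hD_\lambda g$.

In model (4), the rescaled design points $u_j=(jT/n-t_0)/h$ have spacing $\Delta=T/(nh)$. We have $c\Delta^{2-2H}=C^2h^{2s}$, so $\Delta\to0$. The statistic $X=(Ch^s)^{-1}\sum\alpha_jy_j$ has mean $\sum\alpha_jf(u_j)$. With $A(\omega)=\sum\alpha_j\exp(-i\omega u_j)$, its variance is
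$$\int_{|\omega|\le\pi/\Delta}|A(\omega)|^2\varphi_h(\omega)\,d\omega,\qquad \varphi_h(\omega)=c^{-1}\Delta^{2H-1}\varphi(\Delta\omega). \tag{9}$$
The ratio $\varphi_h(\omega)/|\omega|^{1-2H}$ tends to $1$ uniformly on bounded sets of nonzero $\omega$. For some fixed $\lambda_0>0$, it is at most $2$ on $0<|\omega|\le\lambda_0/\Delta$. The total mass of $\varphi_h$ is $O(\Delta^{2H-2})$.

Extend the grid to all $j\in\mathbb Z$. On $[u_j,u_{j+1})$, let $I_\Delta f$ be the polynomial of degree less than $m$ that interpolates $f$ at $u_j,\dots,u_{j+m-1}$. Then
$$I_\Delta f=\sum_jf(u_j)\,J\big((\cdot-u_j)/\Delta\big)$$
for a fixed bounded, compactly supported $J$ with $\int J=1$. Taylor's formula and Hölder's inequality give $\|I_\Delta f-f\|_\infty=O(\Delta^s)$ uniformly on $\mathcal F$.

Define $y_h(g)$ by the weights $\alpha_j=\Delta\int g(u_j+\Delta v)J(v)\,dv$. For small $h$ these vanish unless $1\le j\le n$. The mean of $y_h(g)$ is $\langle g,I_\Delta f\rangle$, which proves the first half of (i).

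By convergence of Riemann sums, $A\to\hat g$ pointwise. There are $O(1/\Delta)$ nonzero weights, and their successive differences are $O(\Delta^2\|g'\|_\infty)$. Summation by parts gives
$$|A(\omega)|\le\frac{K\|g'\|_\infty}{1+|\omega|},\qquad|\omega|\le\pi/\Delta,$$
where $K$ depends on $g$ only through an interval containing its support. So the region $|\omega|>\lambda_0/\Delta$ contributes $O(\Delta^{2H})$ to (9). Dominated convergence on the remaining region completes (i).

The same bounds give $E(Z_hg)^2=O(\|g'\|_\infty^2)$, uniformly over $g$ supported in a fixed interval. For (iii), choose a multiple $t'$ of $\Delta$ with $|t-t'|\le\Delta$. By stationarity, $Z_h\tau_{t'}g$ has the law of $Z_hg$. By the last bound, $Z_h(\tau_tg-\tau_{t'}g)\to0$ in mean square.

For (ii), let $\chi$ be an even Schwartz probability density whose Fourier transform has compact support. Put $f=(1-\delta/2)f_**\chi$, which lies in $\mathcal F$. After rescaling $\chi$ so that it is sufficiently concentrated, $Lf\ge(1-\delta)Lf_*$. Applying Lemma 7(iii) to $\sum\alpha_j\chi(\cdot-u_j)$ gives, for arbitrary weights,
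$$N\Big(\sum\alpha_jf(u_j)\Big)^2\le(1-\delta/2)^2\int|A|^2|\hat\chi|^2|\omega|^{1-2H}\,d\omega .$$
Since $|\hat\chi|\le1$ and $\hat\chi$ has compact support, the right side is at most (9) for small $h$. ∎

Let $h_j\to0$, and choose a noise for each $j$. We have
$$|E\exp(iZ_{h_j}g_1)-E\exp(iZ_{h_j}g_2)|\le|g_1-g_2|+o(1).$$
Since $\mathcal H$ is separable, a diagonal argument gives a subsequence along which $E\exp(iZ_{h_j}g)$ converges for every $g\in\mathcal D$. By linearity and tightness, the finite-dimensional distributions converge to those of a linear process $\zeta$.

Uniform integrability gives $E\zeta g=0$, and Fatou's lemma gives $E(\zeta g)^2\le|g|^2$. Hence $\zeta$ extends continuously to $\mathcal H$. We call it a *limit noise*, although it may have lost variance.

**Lemma 9.** *If the rescaled minimax risks along such a sequence tend to $\rho$, then $N$ is an integer, and every limit noise is $N$-binomial along $e$.*

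**Proof.** Fix $\psi\in\mathcal D$, $d=(-1)^m\psi^{(m)}$, $g\in\mathcal G$, and a bounded Lipschitz $G$. The quantities $\beta_g=\int\kappa_gf^{(m)}$ and $\mu=\langle d,f\rangle=\int\psi f^{(m)}$ are bounded on $\mathcal F$. By Lemma 8(i), the risk of $y_{h_j}(g)+G(y_{h_j}(d))$ is at most
$$\beta_g^2+|g|^2+2E[(\zeta g-\beta_g)G(\mu+\zeta d)]+\|G\|_\infty^2+o(1),$$
uniformly in $f$. Indeed, for each $(\beta_g,\mu)$ the cross term converges by weak convergence and uniform integrability. It is also Lipschitz in $(\beta_g,\mu)$ on bounded sets, uniformly in $j$.

Take the supremum over $f$, let $j\to\infty$, and then let $(\kappa_g,g)\to(\kappa,w)$. This gives (5) with $\xi=\zeta w$, $V=\zeta d$, and the compact set
$$Q=\Big\{\Big(\int\kappa F,\int\psi F\Big):\|F\|_p\le1\Big\}.$$
By Lemma 7, $Q_0=\{\pm(B,(d,w)/B)\}$. So Lemma 6 gives (7), with $\zeta$ in place of $\mathbf Z$, for every $d$ of the above form.

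Such $d$ are dense in $\mathcal H$. For if $u$ is orthogonal to all of them, the tempered function $\omega^m\overline{\hat u(\omega)}|\omega|^{1-2H}$ annihilates every $\hat\psi$, so $u=0$. By continuity, (7) holds for all $d\in\mathcal H$. The argument following (7) now applies to $\zeta$ and gives both conclusions. ∎

**Proof of Theorems 3 and 5.** Lemmas 7(i) and 8(i) give $\limsup R_A\le\rho$. Next, $(Lf_*)^2N/(N+1)=\rho$. Applying Lemma 3 to the pair $\pm f$ of Lemma 8(ii), and letting $\delta\to0$, we obtain
$$R_A\to\rho,\qquad\liminf R^*\ge r(N)\rho .$$
This proves (a). If $\limsup R^*/R_A=1$, then Lemma 9 shows that $N=\gamma-1$ is an integer. This proves (b).

Suppose that (c) fails. By Lemma 9, some sequence of stationary noises has a limit $\zeta$ that is $N$-binomial along $e$. By Lemma 8(iii), $\zeta\circ\tau_t$ has the same law as $\zeta$. So $\zeta$ is also $N$-binomial along $\tau_te$ for every $t$. But $(e,\tau_te)$ varies continuously from $1$ to the limit $0$, which contradicts Lemma 5. ∎

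**Proof of Theorem 4.** We begin with the second assertion. Choose $\lambda\in(0,1)$ with $(e,D_\lambda e)=1/2$. If no $\eta$ exists, there are processes $Z^j$ and bandwidths $h_j\to0$ such that $R(Z^j)/R_A>1-1/j$ at both $h_j$ and $\lambda h_j$.

Let $\zeta$ be a limit noise at the bandwidths $h_j$. Then $\zeta\circ D_\lambda$ is a limit noise at the bandwidths $\lambda h_j$. By Lemma 9, $\zeta$ is $N$-binomial along both $e$ and $D_\lambda e$. This contradicts Lemma 5.

In the first assertion, necessity follows from Theorem 3(b). For sufficiency, let $N$ be an integer and fix numbers $0<c_j<1$ with $c_j\to1$. If $A$ is a positive operator of finite rank and $v$ runs through unit vectors tending weakly to zero, then
$$\|A+c_j^2\,v\otimes v\|\to\max\{\|A\|,c_j^2\},$$
because the projection of $v$ on the range of $A$ tends to zero. We can therefore choose $h_j\downarrow0$ inductively so that the vectors $e_j=D_{h_j}e$ satisfy $\|\sum_{i\le j}c_i^2\,e_i\otimes e_i\|<1$ for every $j$. It follows that $\sum_jc_j^2(u,e_j)^2\le|u|^2$ for all $u\in\mathcal H$.

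Let $S_j$ be independent sums of $N$ independent fair signs. Let $W$ be an independent centred Gaussian linear process with $E(Wu)^2=|u|^2-\sum_jc_j^2(u,e_j)^2$. Define
$$Z_1u=\sum_jc_jN^{-1/2}S_j\,(u,e_j)+Wu .$$
This is an isometry on $\mathcal H$. Hence $t\mapsto c_H^{1/2}Z_1(\mathbf 1_{[-t_0,\,t-t_0]})$ is a noise for model (3), and its rescaled versions are $Z_h=Z_1D_h$.

By Lemma 7, $N^{-1/2}(D_{h_j}g,e_j)=\langle g,f_*\rangle$. So $Z_{h_j}g$ equals $S_j\langle g,c_jf_*\rangle$ plus a process independent of $S_j$. By Lemma 3, the rescaled minimax risk at $h_j$ is at least $c_j^2\rho$. Since $c_j\to1$ and $R_A\to\rho$, the ratio tends to $1$ along this sequence. ∎
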